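\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\cd}{\mathcal{D}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\CIM}{CIM}

\begin{document}

\title[Degree Bounds for Characteristic Imset Ideals]{Degree Bounds for Toric Ideals of Characteristic Imsets via Block Gluing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The characteristic imset ideal $I_G$ is the toric ideal of the polytope whose vertices encode the Markov equivalence classes of directed acyclic graphs with skeleton $G$. For trees it is known to be quadratic. We determine exactly when its degree stays bounded on two broad kinds of graph classes. On a class closed under attaching leaves, bounded generator degree, bounded Gr\"obner basis degree and bounded block size are equivalent. On a minor-closed class, the generator degree is bounded if and only if the class omits some $K_{2,n}$, some fan, and some cycle with two leaves at each vertex. In particular, the generator degree is bounded on the subdivisions of any fixed graph, but not on the graphs with a single cycle.
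\end{abstract}

\keywords{characteristic imset, Markov basis, Gr\"obner basis, graph minor}
\subjclass[2020]{62R01, 62H22, 13P10, 13F65, 05C83}
\maketitle

\section{Introduction}

A directed acyclic graph (DAG) $D$ on a vertex set $V$ defines a statistical model, made up of the densities of the form
\[
f(x)=\prod_{v\in V}f(x_v\mid x_{\pa_D(v)}),
\]
where $\pa_D(v)$ is the parent set of $v$. Observational data determine $D$ only up to \emph{Markov equivalence}, that is, up to equality of models. Studen\'y, Hemmecke and Lindner \cite{SHL} encoded each equivalence class by a $0/1$-vector, its \emph{characteristic imset}, and so turned score-based causal discovery into a linear program. If the skeleton $G$ is known, the feasible region is the convex hull $\CIM_G$ of the imsets of the acyclic orientations of $G$. For the geometry of these and related polytopes, see \cite{CHP,HJS,LRS}.

Hollering, Johnson, Portakal and Solus \cite{HJPS} introduced the toric ideal $I_G$ of $\CIM_G$. They developed an operation called quasi-independence gluing and used it to give a quadratic Gr\"obner basis for every tree. They also found that their iteration breaks down for cycles. This raises the question of how far beyond trees the ideals $I_G$ have bases of low degree.

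Let $\mu(G)$ be the least $d\geq1$ such that $I_G$ is generated in degree at most $d$. Let $\gamma(G)$ be the least $d\ge1$ such that $I_G$ has a Gr\"obner basis of degree at most $d$ for some term order. The \emph{blocks} of $G$ are its bridges and its maximal $2$-connected subgraphs. Our first theorem applies to every class that, like the class of trees, is closed under attaching a new leaf to a vertex.

\begin{theorem}\label{thm:leaf}
Let $\cc$ be a class of graphs closed under attaching leaves. The following are equivalent:
\begin{enumerate}
\item $\mu$ is bounded on $\cc$;
\item $\gamma$ is bounded on $\cc$;
\item the blocks of the graphs in $\cc$ have bounded size.
\end{enumerate}
\end{theorem}

For minor-closed classes, large blocks can occur and the answer is more delicate. If $B$ is a block and $v\in B$, the \emph{branch} at $v$ is the component of $G-E(B)$ containing $v$. We call $v$ \emph{light} in $B$ if this branch is a path with end $v$, possibly of length zero, and \emph{heavy} otherwise. The \emph{cycle rank} of $B$ is $|E(B)|-|V(B)|+1$. The \emph{fan} $F_n$ is a path on $n$ vertices together with a vertex adjacent to all of them. We write $G^+$ for the graph obtained by attaching two leaves to every vertex of $G$.

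\begin{theorem}\label{thm:minor}
Let $\cc$ be a minor-closed class of graphs. The following are equivalent:
\begin{enumerate}
\item $\mu$ is bounded on $\cc$;
\item for some $n\ge3$, none of $K_{2,n}$, $F_n$ and $C_n^+$ belongs to $\cc$;
\item for some $k$, every $2$-connected block of a graph in $\cc$ has cycle rank at most $k$ and at most $k$ heavy vertices.
\end{enumerate}
The implication $(3)\Rightarrow(1)$ holds for arbitrary classes.
\end{theorem}

Thus $\mu$ is bounded on the subdivisions of any fixed graph, of which the cycles are the first case. On the other hand, we show that $\mu(C_n^+)\geq n-5$, so adding one edge to a tree can make $\mu$ arbitrarily large. We do not compute the constants in the upper bounds.

Degree bounds have been studied extensively for undirected graphical models. Binary models are generated in degree at most four for cycles \cite{DeS} and for $K_4$-minor-free graphs \cite{KNP}. Toric fiber products \cite{Su,EKS,RS} give further bounds, including a uniform one for copies of finitely many graphs glued along a common subgraph \cite{DO}. Two features keep these results from applying to $I_G$. The number of DAGs in a monomial that orient an edge in a given direction is not determined by the multidegree, and acyclicity is a global constraint. Johnson and Semnani \cite{JS} found generators of unbounded degree for the Chickering ideal, a different toric ideal whose variables are indexed by single vertices with their parent sets.

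Section~\ref{sec:prelim} collects background. In Section~\ref{sec:glue} we reduce the upper bounds to single blocks, using a term order suggested by the weak $Q$-homogeneity of \cite{HJPS}. Section~\ref{sec:threads}, which contains most of the work, treats blocks of bounded cycle rank. In Section~\ref{sec:lower} we construct generators of large degree and complete the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Characteristic Imset Ideals}
All graphs are finite and simple. For a DAG $D$ and $S\subseteq V$ with $|S|\geq2$, put
\[
c_D(S)=\#\{v\in S: S\setminus\{v\}\subseteq\pa_D(v)\}.
\]
This number is $0$ or $1$ by acyclicity. The vector $c_D$ is the characteristic imset of $D$, and $c_D=c_{D'}$ exactly when $D$ and $D'$ are Markov equivalent \cite{SHL}. Once the skeleton is fixed, the coordinates with $|S|=2$ are constant, and only vertices with at least two parents contribute to the others.

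Over any field, take one variable $z_{[D]}$ for each Markov equivalence class with skeleton $G$. Then $I_G$ is the kernel of $z_{[D]}\mapsto t_0t^{c_D}$. The homogenizing variable $t_0$ makes no difference if $G$ has an edge.

\subsection{Fibers and Moves}
A \emph{collection} on $G$ is a multiset $\cd$ of DAGs with skeleton $G$. A \emph{fiber} is the set of all collections with a given size $N$ and a given sum $\sum_{D\in\cd}c_D$. A \emph{$d$-move} replaces at most $d$ members of a collection without leaving its fiber. For example, replacing a DAG by an equivalent one is a $1$-move.

We use two standard criteria \cite{DiS}, \cite[Chapters 4 and 5]{St}. First, $\mu(G)\le d$ if and only if every fiber is connected by $d$-moves. Second, regard collections as monomials with one variable for each DAG, and fix a term order. If every collection that is not least in its fiber can be decreased by a $d$-move, then $\gamma(G)\le d$. Indeed, the reduced Gr\"obner basis in the DAG variables then has degree at most $d$. It consists of linear binomials identifying equivalent DAGs, together with a Gr\"obner basis of $I_G$.

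Throughout, inequalities and the word ``between'' refer to each coordinate of a vector separately. The next lemma is a form of the finiteness of Graver bases.

\begin{lemma}\label{lem:split}
For all $q$ and $c$ there is a constant $C$ with the following property. Every finite family of vectors in $\{-c,\dots,c\}^q$ can be partitioned into parts of size at most $C$, such that the sum of each part lies between $0$ and the total sum.
\end{lemma}

\begin{proof}
Choose a closed orthant containing the total sum. The multiplicity vectors of the families with sum in this orthant form a finitely generated monoid, by Gordan's lemma. Write the given family as a sum of generators. Since there are finitely many orthants, the sizes of the generators are bounded in terms of $q$ and $c$.
\end{proof}

\section{Gluing Along Cut Vertices}\label{sec:glue}

In this section we lift moves from the blocks of $G$ to $G$. An orientation is acyclic if and only if it is acyclic on every block. We write $\cd_B$ for the restriction of a collection $\cd$ to a block $B$. A set $A$ of neighbors of $v$ is \emph{mixed} if it meets at least two of the blocks containing $v$. For such a set, let $m(v,A)$ count the members of $\cd$ with $\pa(v)=A$.

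\begin{lemma}\label{lem:fiber}
Two collections of equal size lie in the same fiber if and only if they have the same numbers $m(v,A)$ and, for every block, their restrictions lie in the same fiber.
\end{lemma}

\begin{proof}
The coordinates indexed by subsets of blocks are those of the restrictions. If $S$ lies in no block, at most one $v\in S$ is adjacent to all the others. If there is none, then $c_D(S)=0$. Otherwise $S\setminus\{v\}$ is mixed, and $\sum_Dc_D(S)=\sum_{A\supseteq S\setminus\{v\}}m(v,A)$. This system is unitriangular.
\end{proof}

For $v\in B$, let $p_B(v,A)$ count the members of $\cd$ with $\pa(v)\cap B=A$. Let $q_B(v,A)$ count those among them in which $v$ also has a parent outside $B$. For $A\ne\emptyset$, the number $q_B(v,A)$ is constant on the fiber. Put $t_B(v)=N-p_B(v,\emptyset)$, and let $\sigma(v)$ count the members in which $v$ has no parent. Then
\begin{equation}\label{eq:sources}
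q_B(v,\emptyset)=p_B(v,\emptyset)-\sigma(v),
\qquad
\sigma(v)+\sum_{B\ni v}t_B(v)\ \text{ is constant on the fiber.}
\end{equation}
The second statement holds because every member in which $\pa(v)$ is not mixed contributes exactly $1$.

Consider the forest whose nodes are the vertices and blocks of $G$, joined by incidence. Root each component at a vertex, and list the nodes so that each precedes its descendants. A DAG $D$ labels each vertex $v$ by $\pa_D(v)$ and each block $B$ by $D|_B$. Order the possible labels of each node arbitrarily, and order DAGs lexicographically. To compare collections of equal size, sort them increasingly and compare lexicographically. This gives a graded reverse lexicographic term order $\prec$. The moves in the next lemma are the usual quadrics of a toric fiber product \cite{Su}.

\begin{lemma}\label{lem:swap}
Suppose that $\cd^*\prec\cd$ lie in one fiber and have equal restrictions to every block. Then some $2$-move preserving these restrictions decreases $\cd$. Consequently $\cd$ and $\cd^*$ are connected by $2$-moves.
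\end{lemma}

\begin{proof}
A nonempty set $A\subseteq B$ is the parent set of $v$ in $p_B(v,A)-q_B(v,A)$ members. Hence the two collections have the same multiset of labels at every node. Discard their common members, and let $D^*<D$ be the least remaining ones. Let $x$ be the first node where these differ, and choose a remaining $E\in\cd$ with the label of $D^*$ at $x$.

Exchange between $D$ and $E$ the orientations of all blocks in the subtree rooted at $x$. If $x$ has a predecessor $y$ in the forest, with $\{x,y\}=\{v,B\}$, then $D$, $D^*$ and $E$ agree on $\pa(v)\cap B$. So the exchange swaps the labels in the subtree and leaves all other labels alone. It is a $2$-move, and it produces a DAG smaller than $D$. Repeating this reduces both collections to the least one with the given restrictions.
\end{proof}

\begin{definition}
A collection $\ce$ on $B$ is \emph{admissible} for $\cd$ if it lies in the fiber of $\cd_B$ and, for all $v\in B$ and all $A$, at least $q_B(v,A)$ of its members have $\pa(v)=A$. A \emph{lift} of $\ce$ is a collection in the fiber of $\cd$ that restricts to $\ce$ on $B$, has the same restrictions as $\cd$ to the other blocks, and has the same numbers $q_B(v,A)$.
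\end{definition}

\begin{lemma}\label{lem:lift}
Let $\ce$ be admissible for $\cd$ and differ from $\cd_B$ in $d$ members.
\begin{enumerate}
\item Some lift of $\ce$ differs from $\cd$ in at most $d(1+|V(B)|)$ members.
\item Some lift of $\ce$ is reached from $\cd$ by $2$-moves and one $d$-move.
\end{enumerate}
\end{lemma}

\begin{proof}
A member of $\cd$ consists of an orientation of $B$ and an oriented branch at each $v\in B$. Call an oriented branch \emph{free} if it gives $v$ no parent. Otherwise call it \emph{bound} to the set $A=\pa(v)\cap B$ of its member. By Lemma~\ref{lem:fiber}, we get a lift by distributing the branches among the members of $\ce$ so that each branch bound to $A$ goes to a member with $\pa(v)=A$. Different vertices $v$ can be treated independently.

For (1), replace the $d$ orientations of $B$. At each $v$, at most $d$ branches are now misplaced. If one of them is bound to $A$, admissibility provides a member with $\pa(v)\cap B=A$ whose branch is free or misplaced. Exchanging the two branches reduces the number of misplaced ones.

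For (2), give as many bound branches as possible to the $N-d$ common members of $\cd_B$ and $\ce$, and give free branches to the other common members. There are enough free branches, since their number is $\sum_A(p_B(v,A)-q_B(v,A))$. The remaining branches fit both the $d$ old members and the $d$ new members. We obtain lifts of $\cd_B$ and of $\ce$ that differ in $d$ members. Lemma~\ref{lem:swap} connects the first of them to $\cd$.
\end{proof}

\begin{lemma}\label{lem:blocked}
Let $\cd$ and $\cd^*$ lie in one fiber. If $\cd^*_B$ is not admissible for $\cd$, then there are a vertex $v\in B$ and a block $B'\neq B$ containing $v$ such that $t^*_B(v)>t_B(v)$ and $t^*_{B'}(v)<t_{B'}(v)$.
\end{lemma}

\begin{proof}
Admissibility can fail only for $A=\emptyset$. By \eqref{eq:sources}, failure at $v$ means that $t_B^*(v)-t_B(v)>\sigma(v)$. The sum of these differences over all blocks containing $v$ is $\sigma(v)-\sigma^*(v)\le\sigma(v)$, so one of them is negative.
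\end{proof}

We now use a term order that prefers few parents at the root of each block. As with weak $Q$-homogeneity, the purpose is to make the smaller monomial of a relation lift whenever the larger one does.

\begin{theorem}\label{thm:gb}
If every block of $G$ has at most $k$ vertices, then $\gamma(G)$ is bounded by a function of $k$.
\end{theorem}

\begin{proof}
Let $r_B$ be the predecessor of $B$ in the rooted forest. Define a term order $<_B$ on collections on $B$ by comparing first the size, then $t_B(r_B)$, and then using a lexicographic order. List the blocks with descendants first. Compare collections on $G$ by size, then by the orders $<_B$ in turn, and finally by $\prec$. This is a term order.

Let $\cd^*$ be least in the fiber of $\cd\ne\cd^*$. If all their restrictions agree, apply Lemma~\ref{lem:swap}. Otherwise let $B$ be the first block on which they differ. Then $t_B^*(r_B)\le t_B(r_B)$, and the collections agree on every other block containing a vertex of $B-r_B$. So $\cd^*_B$ is admissible by Lemma~\ref{lem:blocked}.

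Pair the members of $\cd_B$ with those of $\cd_B^*$. For each pair, record the change that the replacement causes in the imset sum and in the numbers $p_B(v,A)$. Lemma~\ref{lem:split} divides the pairs into parts of size at most $C(k)$, each of which turns $\cd_B$ into an admissible collection. Since $\cd_B^*<_B\cd_B$, at least one part decreases $\cd_B$. By Lemma~\ref{lem:lift}(1), a $(k+1)C(k)$-move decreases $\cd$.
\end{proof}

For large blocks we need the following property, which plays the role of the compatible projection property of \cite{EKS,RS}.

\begin{definition}
Let $K\subseteq V(B)$. The pair $(B,K)$ is \emph{$d$-controlled} if any two collections in a fiber of $B$ are joined by a sequence of $d$-moves along which $p_B(v,A)$ stays between its first and last values whenever $v\in K$ or $A\neq\emptyset$.
\end{definition}

\begin{theorem}\label{thm:glue}
Let $d\geq2$. If every $2$-connected block of $G$, paired with its set of heavy vertices, is $d$-controlled, then $\mu(G)\le d$.
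\end{theorem}

\begin{proof}
Let $\cd$ and $\cd^*$ lie in one fiber. Suppose that $v$ is light in a $2$-connected block $B$ and that its branch begins with the edge $vw$. If a member has $\pa(v)=\{w\}$, reverse the maximal directed path in the branch that ends at $v$. Every vertex of this path has at most one parent before and after, so this is a $1$-move. We may therefore assume that $\pa(v)=\{w\}$ occurs in neither collection. Equivalently, $t_{vw}(v)=\sum_Am(v,A)$ in both.

We now change the restrictions of $\cd$ into those of $\cd^*$, one block at a time. The last equality persists, so $q_B(v,\emptyset)=0$ for every light vertex $v$ of a $2$-connected block $B$.

As long as some restrictions differ, there is a block $B$ with $\cd_B^*\ne\cd_B$ and $\cd_B^*$ admissible. To find it, start at any block where they differ. If its new restriction is not admissible, pass through $v$ to the block $B'$ of Lemma~\ref{lem:blocked}. The restrictions differ on $B'$, and the next step cannot use $v$ because $t^*_{B'}(v)<t_{B'}(v)$. A walk in a finite forest that never backtracks must end.

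Join $\cd_B$ to $\cd^*_B$ by a controlled sequence. If $B$ is a bridge, simply reverse it in one member at a time. Both ends of the sequence are admissible, so all its terms are, and Lemma~\ref{lem:lift}(2) lifts it. Once all restrictions agree, Lemma~\ref{lem:swap} finishes the proof.
\end{proof}

\section{Blocks of Bounded Cycle Rank}\label{sec:threads}

A block of bounded cycle rank consists of a bounded core and a bounded number of paths. We encode an orientation of a path by a binary word, with $1$ for a forward edge. The imset records the sinks of the path. The rest of the block depends only on the two end edges and on whether the path is directed. We first study multisets of words, and then return to blocks. Constants implied by $O(1)$ never depend on the length or number of the words.

\subsection{Multisets of Words}
Let $L\ge1$. A word $x=(x_0,\dots,x_L)$ has an \emph{ascent} at position $i\in\{1,\dots,L\}$ if $x_{i-1}x_i=01$, and a \emph{descent} if $x_{i-1}x_i=10$. Both are called \emph{flips}, and $\phi(x)$ is the number of flips. The \emph{parity} of $x$ is $x_0+x_L \bmod 2$, and $\bar x$ is its complement.

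Fix $N$ and $h_1,\dots,h_L$, and put $H=\sum h_i$. We consider multisets $W$ of $N$ words with exactly $h_i$ descents at each position $i$. The \emph{profile} of $W$ is $f=\sum_{x\in W}x$. It determines the \emph{table} at position $i$, which counts the words with $x_{i-1}x_i$ equal to $10$, $01$, $11$ and $00$:
\begin{equation}\label{eq:table}
h_i,\qquad s_i=h_i+f_i-f_{i-1},\qquad f_{i-1}-h_i,\qquad N-f_i-h_i.
\end{equation}
Let $n_{ab}$ count the words with ends $x_0=a$ and $x_L=b$. The array $\bn=(n_{ab})$ satisfies
\begin{equation}\label{eq:margins}
\textstyle\sum n_{ab}=N,\qquad f_0=n_{10}+n_{11},\qquad f_L=n_{01}+n_{11}.
\end{equation}
Put $d_0=n_{01}+n_{10}$, and $d_i=h_i+s_i$ for $i\ge1$. A word read cyclically has an even number of flips. This gives the cycle inequalities of \cite{BM}:
\begin{equation}\label{eq:cycle}
\sum_{i\in U}(N-d_i)+\sum_{i\notin U}d_i\ \ge\ N
\qquad\text{for all }U\subseteq\{0,\dots,L\}\text{ of odd size.}
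\end{equation}
An integer pair $(f,\bn)$ is \emph{feasible} if $\bn$ and the tables \eqref{eq:table} are nonnegative and \eqref{eq:margins} and \eqref{eq:cycle} hold.

Let $\nu_a(W)$ count the nonconstant words with both ends equal to $a$. The \emph{type} of $W$ is $(\bn,\nu_0(W),\nu_1(W))$. We also set
\[
m=H-n_{10}=\sum_{x\in W}\lfloor\phi(x)/2\rfloor,\qquad
\eta=H+n_{01}-N=\sum_{x\in W}\bigl(\lceil\phi(x)/2\rceil-1\bigr).
\]
Note that $\eta=m-n_{00}-n_{11}$. We use two operations, both of which preserve all tables. An \emph{interior run} of a word is the stretch of entries between two consecutive flips.

\smallskip
\emph{Sharing.} Suppose that $x$ is constant and $\phi(y)\geq3$. Then $y$ has an interior run whose value differs from that of $x$. Exchange $x$ and $y$ on this run. The ends are unchanged and both new words are nonconstant.

We call $W$ \emph{reduced} if sharing is impossible. In that case either no word is constant or every word has at most two flips. So a reduced multiset has exactly $\max(0,-\eta)$ constant words.

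\smallskip
\emph{Switching.} Suppose that $u$ and $v$ have the same parity $\epsilon$ and that $u_0\ne v_0$. If they agree in some entry, exchange their tails after that entry. This changes both parities. If instead $v=\bar u$, put $\chi(y)=\phi(y+u)$, with addition modulo $2$. Suppose that some $y\in W$ has $\chi(y)\ge2$. On an interior run of $y+u$, the word $y$ differs from one of $u,v$, and it agrees with that word just before and after the run. Exchange these two words on the run. Now $u$ and $v$ agree somewhere, and we exchange their tails.

Switching alters at most three words and lowers the number of words of parity $\epsilon$ by two. Note that $\sum_{y\in W}\chi(y)$ depends only on $u$ and the tables, and that $\chi(y)$ is even exactly when $y$ has parity $\epsilon$.

\smallskip
The next lemma is a local form of the normality of the binary cycle model \cite{Su2}.

\begin{lemma}\label{lem:repair}
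Let $(f,\bn)$ be feasible, and let $W$ have profile $f$ and $g$ constant words. By altering $O(g+|d_0(W)-d_0|)$ words we can turn $W$ into a reduced multiset with data $(f,\bn)$.
\end{lemma}

\begin{proof}
Given $f$, the number $d_0$ determines $\bn$. Let $n^\epsilon$ be the number of words of parity $\epsilon$ prescribed by $\bn$, and suppose that $W$ has $N^\epsilon>n^\epsilon$ of them. By \eqref{eq:margins}, both end patterns of this parity occur in $W$, so we can choose $u$ and $v$ as above. If switching is impossible, then $\chi\le1$ on $W$, and hence $\sum\chi(y)=N-N^\epsilon$.

Let $U$ be the set of flips of $u$, together with $0$ if $\epsilon=0$. Then \eqref{eq:cycle} reads $\sum\chi(y)+n^\epsilon\ge N$, a contradiction. So we can switch until the ends are correct, and then share until the multiset is reduced.
\end{proof}

A nonconstant word with ends $00$ has an ascent before position $j$ or a descent after it, for every $j$. This and the symmetric statement for ends $11$ show that the numbers $\nu_a=\nu_a(W)$ satisfy
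\begin{equation}\label{eq:acyclic}
\begin{gathered}
\nu_0\le\rho_0:=\min_{1\le j\le L}(f_{j-1}-f_0+H-h_j),\qquad
\nu_1\le\rho_1:=\min_{1\le j\le L}(f_L-f_j+H-h_j),\\
\nu_0+\nu_1\le m.
\end{gathered}
\end{equation}
Call a word with exactly two flips a \emph{hill} if its ends are $00$, and a \emph{valley} if its ends are $11$.

\begin{lemma}\label{lem:realize}
Let $(f,\bn)$ be feasible and let $0\le\nu_a\le n_{aa}$ be integers. If $H<N$, assume also \eqref{eq:acyclic}. Then there is a reduced $W$ with data $(f,\bn)$ and
\begin{equation}\label{eq:type}
\nu_1(W)=\min(n_{11},\rho_1,m-\nu_0)\ge\nu_1,\qquad
\nu_0(W)=\min(n_{00},m-\nu_1(W))\ge\nu_0.
\end{equation}
\end{lemma}

\begin{proof}
Build words with the tables \eqref{eq:table} from left to right. Lemma~\ref{lem:repair} turns them into a reduced multiset $W^0$ with data $(f,\bn)$. If $\eta\ge0$, then $\nu_a(W^0)=n_{aa}$, and $W^0$ satisfies \eqref{eq:type}.

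Suppose that $\eta<0$. Then $H<N$ and $\nu_0(W^0)+\nu_1(W^0)=m$. Put $b=\min(n_{11},\rho_1,m-\nu_0)\ge\nu_1$ and $a=m-b$. We have
\[
\nu_0\le a\le\max(\nu_0(W^0),\nu_0)\le\min(n_{00},\rho_0).
\]
There are $m+n_{01}$ ascents and $m+n_{10}$ descents. Pair the first $a$ ascents with the last $a$ descents, in order. In each pair the ascent is strictly earlier. Otherwise, with $j$ its position, the ascents before $j$ and the descents after $j$ would together number less than $a\le\rho_0$. So these pairs form $a$ hills.

In the same way, the first $b$ descents and the last $b$ ascents form $b$ valleys. Make each remaining flip into a word with one flip, and add $n_{00}-a$ words $0\cdots0$ and $n_{11}-b$ words $1\cdots1$. The result has the prescribed ends and flips, and therefore the prescribed profile.
\end{proof}

There are exponentially many inequalities \eqref{eq:cycle}. To apply Lemma~\ref{lem:split}, we replace them locally by five.

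\begin{lemma}\label{lem:five}
Let $d,d'\in[0,N]^{L+1}$ satisfy \eqref{eq:cycle}. There are at most five affine functions $\lambda$, with all linear coefficients $\pm1$, that are nonnegative at $d$ and $d'$ and have the following property. If $d''\in[0,N]^{L+1}$, $\|d''-d\|_\infty\le N/6$, and every $\lambda(d'')\ge0$, then $d''$ satisfies \eqref{eq:cycle}. If $\sum d_i<4N$, the coefficient sequence of each $\lambda$ changes sign at most $14$ times.
\end{lemma}

\begin{proof}
Choose a set $M$ of even size that minimizes the left side of \eqref{eq:cycle} at $d$. For any vector $y$, put $\tilde y_i=N-y_i$ if $i\in M$, and $\tilde y_i=y_i$ otherwise. Comparing $M$ with $M\triangle\{i,j\}$ gives $\tilde d_i+\tilde d_j\le N$ for $i\ne j$. If $|U\triangle M|\ge3$, then three of the terms of \eqref{eq:cycle} already sum to at least $3N/2$ at $d$, and hence to at least $N$ at $d''$. For $U=M\triangle\{j\}$, the inequality \eqref{eq:cycle} at $y$ reads $2\tilde y_j\le\sum_i\tilde y_i$.

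Choose an index $a$ such that at most half of the sum of $\tilde d$ lies strictly on either side of it. Choose $a'$ in the same way for $\tilde d'$. Divide $\{0,\dots,L\}$ into at most five intervals $J$, among which are $\{a\}$ and $\{a'\}$, and set
\[
\lambda_J(y)=\sum_i\tilde y_i-2\sum_{i\in J}\tilde y_i.
\]
These functions are nonnegative at $d$ and $d'$. For the two singletons this is \eqref{eq:cycle}, and for the other intervals it follows from the choice of $a$ and $a'$. Moreover, $\lambda_J(d'')\geq0$ implies the required inequality for every $j\in J$.

Finally, $d_i+d_j\ge N$ for distinct $i,j\in M$. So $\sum d_i<4N$ gives $|M|\le6$, and there are at most $2|M|+2$ sign changes.
\end{proof}

\subsection{Moves on Words}
We begin with a fixed profile. The proof matches one word from left to right, in the spirit of the argument for binary cycle models in \cite{DeS}.

\begin{lemma}\label{lem:fixed}
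Any two multisets with the same data $(f,\bn)$ and no constant words are joined by a sequence of such multisets in which consecutive terms differ in $O(1)$ words.
\end{lemma}

\begin{proof}
Call them $W$ and $W'$, and fix $x\in W'$. By induction on $N$, it suffices to join $W$ to a multiset containing $x$. We construct $W^0=W,W^1,\dots,W^L$, all with profile $f$, such that consecutive terms differ in $O(1)$ words and:
\begin{itemize}
\item $W^j$ has a distinguished word $y$ that agrees with $x$ in entries $0,\dots,j$;
\item $|d_0(W^j)-d_0|\le2$, and $W^j$ has at most three constant words.
\end{itemize}

Suppose that $W^{j-1}$ is given. If $y_j\ne x_j$, exchange the tail of $y$ with that of a word that agrees with $x$ in entries $j-1$ and $j$. We restore the second condition by switching and sharing. In these operations $y$ may only supply a run between two flips at positions greater than $j$, so its entries $0,\dots,j$ are kept.

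Suppose that $N^\epsilon\ge n^\epsilon+4$, in the notation of Lemma~\ref{lem:repair}. Then $u$ and $v$ can be chosen different from the distinguished word. If no permitted switch exists, then $\chi(y)\le\chi(x)+1$, and $\chi\le1$ on all other words. Computing the sum of $\chi$ over $W'$ and over the current multiset gives
\[
(N-n^\epsilon-1)+\chi(x)\ \le\ \sum\chi\ \le\ (N-N^\epsilon)+\chi(x)+1,
\]
a contradiction. So one switch restores the bound on $d_0$.

Now share as long as permitted, which takes $O(1)$ operations. Suppose that $g\ge1$ constant words other than $y$ remain. Then $\phi(y)\le\phi(x)+2$, and all other words have at most two flips. The current value of $\eta$ is therefore at most $\lceil\phi(x)/2\rceil-g$. It is also at least $\eta(W')-1\ge\lceil\phi(x)/2\rceil-2$. Hence $g\le2$, and we have constructed $W^j$.

Finally, apply Lemma~\ref{lem:repair} to each $W^j$ with $0<j<L$. Apply it also to $W^L-x$, with the data of $W'-x$, and then put $x$ back. Each application alters $O(1)$ words and leaves no constant word, because the target has $\eta\ge0$.
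\end{proof}

\begin{proposition}\label{prop:words}
For every $r$ there is a constant $C$ with the following property. Let $W$ and $W'$ be reduced, with profiles $f,f'$ and types $\tau,\tau'$ satisfying $\|f-f'\|_\infty\le r$ and $\|\tau-\tau'\|_\infty\le r$. Then $W$ and $W'$ are joined by a sequence of multisets such that consecutive terms differ in at most $C$ words, all profiles lie between $f$ and $f'$, and the type is $\tau$ up to some point and $\tau'$ afterwards.
\end{proposition}

\begin{proof}
Implied constants may depend on $r$. We may assume that $N$ is large in terms of $r$, since otherwise one step suffices.

Put $Y_j=f_j+h_1+\dots+h_j$, and define $Y'$ likewise. Both sequences are nondecreasing, since $Y_j-Y_{j-1}=s_j$. For $k\ge1$ define a vector $\alpha_k$ by
\[
\alpha_k(j)=\mathbf 1[Y'_j\ge k]-\mathbf 1[Y_j\ge k].
\]
These vectors sum to $f'-f$. Adding any subfamily of them to $f$ gives a vector between $f$ and $f'$ whose sequence $Y$ is still nondecreasing, so its tables \eqref{eq:table} are nonnegative. Each nonzero $\alpha_k$ is plus or minus the indicator vector of an interval. On this interval $Y$ varies by less than $r$, so $W$ has fewer than $r$ ascents inside it.

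\smallskip
\emph{Case 1: neither multiset has a constant word.} Here the types are determined by $\bn$ and $\bn'$. If $(f,\bn)=(f',\bn')$, use Lemma~\ref{lem:fixed}. Otherwise consider the nonzero increments $\alpha_k$ of $f$, together with the single increment $\bn'-\bn$ if it is nonzero. Record the effect of each increment on the equations \eqref{eq:margins} and on the functions of Lemma~\ref{lem:five}. These effects are bounded, because $\alpha_k$ changes at most two of the $d_i$.

Apply Lemma~\ref{lem:split}. Take the part containing $\bn'-\bn$, or any part if $\bn'=\bn$. Adding this part gives a pair $(f'',\bn')$. It is feasible by Lemma~\ref{lem:five}, and it is strictly closer to $(f',\bn')$.

We claim that this pair can be realized by altering $O(1)$ words of $W$. Divide $\{0,\dots,L\}$ into $O(1)$ intervals so that $f''-f$ is constant on each, and $W$ has no ascent inside those on which this constant is nonzero. Cut every word into the corresponding pieces. Suppose that the constant on $[a,b]$ is $c$. If $c>0$, then $N-f_a\ge c$ of the pieces are identically $0$, and we complement $c$ of them. If $c<0$, then $f_b\ge|c|$ of the pieces are identically $1$, and we complement $|c|$ of them.

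At each cut, the tables of $f$ and $f''$ differ by $O(1)$. So the pieces can be rejoined according to the new tables while keeping all but $O(1)$ of the old junctions. Lemma~\ref{lem:repair} then corrects the ends and, since $\eta(W')\ge0$, removes the constant words. This proves the claim. We repeat the step until the profile is $f'$, and finish with Lemma~\ref{lem:fixed}. Only the first step can change the type.

\smallskip
\emph{Case 2: one of the multisets has a constant word.} Then $\eta<0$ for that multiset, so $\eta\le r$ for both. In each of them, the words with at least three flips therefore have at most $4r$ flips in total. We set these words aside. The others are constants, words with one flip, hills and valleys. The number of words of each kind with given ends differs by $O(1)$ between $W$ and $W'$.

A hill remains a hill if its ascent moves left or its descent moves right, and the opposite holds for valleys. So, by exchanging the positions of two ascents or of two descents, we can sort both multisets without changing their profiles or types. We arrange that the ascents, from left to right, belong first to hills, then to words with one flip, and then to valleys. For descents we arrange the reverse order.

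Number all the ascents of $W$ from left to right by the integers $k$ with $Y_0<k\le Y_L$, breaking ties in accordance with this sorting. Ascent $k$ is then at the first position $j$ with $Y_j\ge k$. Do the same for $W'$. All but $O(1)$ of the numbers $k$ belong to words of the same kind in both multisets. For each such $k$, move one of the two ascents to the position of the other. We move the earlier one for valleys, and the later one otherwise. This alters one word and preserves the types. It either adds $\alpha_k$ to the first profile or subtracts it from the second, so both stay between $f$ and $f'$.

The descents have the same positions in both multisets. Hence, for each kind of word, the ascent positions and the descent positions now agree up to $O(1)$ exceptions. It remains to pair them in the same way.

Identify the corresponding ascents and descents of hills in the two multisets, and join each ascent to every later descent. In this bipartite graph the neighborhoods on each side are nested. The hills of the two multisets form two matchings whose vertex sets differ in $O(1)$ vertices. Suppose that their symmetric difference contains a path $v_1v_2v_3v_4v_5$. By nestedness, $v_1v_4$ or $v_2v_5$ is an edge, say the first. Replacing $v_1v_2,v_3v_4$ by $v_1v_4,v_2v_3$ increases the overlap of the matchings. A $4$-cycle is removed in the same way. Each replacement alters two hills and preserves profile and type. When none is possible, the symmetric difference consists of $O(1)$ paths with at most three edges each.

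Treat the valleys likewise. The two multisets now differ in $O(1)$ words, and one more step joins them.
\end{proof}

\subsection{From Words to Blocks}

\begin{theorem}\label{thm:block}
For every $k$ there is a $d$ such that $(B,K)$ is $d$-controlled whenever $B$ is $2$-connected of cycle rank at most $k$ and $|K|\le k$.
\end{theorem}

\begin{proof}
Implied constants depend only on $k$. Enlarge $K$ to a nonempty set containing all vertices of degree at least three and all vertices of triangles. Both $|K|$ and the degrees in $B$ are $O(1)$. The remaining vertices are the interior vertices of $O(1)$ paths with ends in $K$, possibly closed, which we call \emph{threads}. Orientations of a thread are words.

At an interior vertex of a thread, the two neighbors are nonadjacent, so the imset coordinate of these three vertices records a descent. Every other nonconstant coordinate is determined by the orientations of the edges meeting $K$. We call these $O(1)$ coordinates the \emph{core coordinates}. Fix a fiber. This fixes $N$, the sums of the core coordinates, and the numbers $h_i$ on each thread. We may assume that $N$ is large.

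A \emph{state} is an orientation of the edges meeting $K$, together with a choice of \emph{flagged} threads among those with $x_0=x_L$. We require that the edges inside $K$ and the unflagged threads with $x_0=x_L$, regarded as arcs, form no directed cycle or loop. There are $O(1)$ states. Completing a state by words with the correct ends, nonconstant on the flagged threads, gives a DAG. Conversely, a DAG determines the state in which exactly its nonconstant threads with equal ends are flagged.

A multiset $\kappa$ of $N$ states determines, for each thread, an array $\bn$ and the numbers $\nu_a$ of states in which the thread is flagged and has ends $aa$. A \emph{plan} consists of such a $\kappa$, with the prescribed core sums, and a profile $f$ for each thread that satisfies the hypotheses of Lemma~\ref{lem:realize}.

Take two collections in the fiber. Sharing on a thread is a $2$-move that preserves acyclicity and all the numbers $p_B(v,A)$. So we may assume that all threads of both collections are reduced. The collections then determine plans $z$ and $z'$.

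\smallskip
\emph{Step 1: joining the plans.} We find a sequence of plans from $z$ to $z'$ in which each coordinate changes by $O(1)$ in each step. The profiles, and the numbers $p_B(v,A)$ for $v\in K$, will stay between their values at $z$ and $z'$.

For each thread with $H<N$, append to $f$ the two coordinates
\begin{equation}\label{eq:g}
g_0=f_0+\nu_0,\qquad g_1=f_L-\nu_1.
\end{equation}
The first two conditions in \eqref{eq:acyclic} become $g_0-f_{j-1}\le H-h_j$ and $f_j-g_1\le H-h_j$ for all $j$.

Split $z'-z$ into increments as follows. Write $\kappa'-\kappa$ as a sum of signed unit vectors without cancellation. If $\delta$ is the difference of the two profiles of a thread, with any appended coordinates, write
\[
\delta=\sum_{l\ge1}\mathbf 1[\delta\ge l]-\sum_{l\ge1}\mathbf 1[\delta\le-l].
\]
If $H<N$, use the nonzero terms as increments. If $H\ge N$, split each term further into its maximal intervals. Adding any subfamily of the increments to $z$ keeps every coordinate, and every difference $f_i-f_{i-1}$, between its values at $z$ and $z'$. When $H<N$, the same holds for every difference $f_j-g_a$.

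Record the effect of each increment on the following $O(1)$ quantities:
\begin{itemize}
\item the size of $\kappa$, the core sums, and $p_B(v,A)$ for $v\in K$;
\item for each thread, the differences between the two sides of \eqref{eq:margins} and \eqref{eq:g};
\item for each thread, $\nu_0+\nu_1+n_{10}$ and the functions $\lambda$ of Lemma~\ref{lem:five}.
\end{itemize}
All these effects are $O(1)$. This needs checking only for $\lambda$. If $H\ge N$, an increment changes at most two of the $d_i$. If $H<N$, then $\sum d_i=2H+2n_{01}<4N$. By the bound on sign changes, $\lambda$ then involves only $O(1)$ coordinates of $f$, with bounded coefficients.

Add to $z$ one part given by Lemma~\ref{lem:split}. Every recorded quantity lies between its values at $z$ and $z'$. So the result is a plan, where \eqref{eq:cycle} follows from Lemma~\ref{lem:five} because $N$ is large. It is strictly closer to $z'$, and we repeat.

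\smallskip
\emph{Step 2: realizing the plans.} For each plan and each thread, choose a reduced multiset by Lemma~\ref{lem:realize}. At $z$ and $z'$ use the given multisets, which also satisfy \eqref{eq:type}. By \eqref{eq:type}, the types chosen for consecutive plans differ by $O(1)$. Hence Proposition~\ref{prop:words} applies to every thread.

To form a collection, we match the words of each thread with the states, so that the ends agree and the flagged states receive nonconstant words. Any two such matchings are connected by exchanges of two words, which are $2$-moves: first give the flagged states their desired words, and then the unflagged states.

Suppose next that $O(1)$ states and words are replaced and that a matching still exists. Then one exists that keeps all but $O(1)$ of the old pairs. Indeed, each unmatched flagged state can take a nonconstant word with the right ends that is unmatched or held by an unflagged state. The rest can then be matched according to their ends.

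We can therefore pass from one plan to the next by $O(1)$-moves. First follow the sequence of Proposition~\ref{prop:words} on each thread up to the point where its type changes, keeping $\kappa$ fixed. Then change $\kappa$ and take the next step on all threads at once. Finally, follow the rest of each sequence.

Throughout, $p_B(v,A)$ for $v\in K$ is determined by the current $\kappa$. For $v\notin K$ and $A\ne\emptyset$, it is one of $h_i$, $f_{i-1}-h_i$ and $N-f_i-h_i$. All of these stay between their first and last values.
\end{proof}

\section{Generators of Large Degree, Unavoidable Graphs, and Future Directions}\label{sec:lower}

In this section we prove the lower bounds and deduce the main theorems. A vertex carrying two added leaves is \emph{marked} in a DAG if both leaves are its parents. By Lemma~\ref{lem:fiber}, the number of members in which $v$ is marked and has a given parent set is constant on a fiber. Marks thus act much like the intervention nodes in \cite{HJS}. In the DAGs that we construct, the leaf edges at unmarked vertices point toward the leaves.

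\subsection{Three Constructions}
The first construction shows that, in Theorem~\ref{thm:block}, the number of sources cannot be controlled at every vertex.

\begin{proposition}\label{prop:path}
Let $n\ge2$. Suppose that two nonadjacent vertices of $G$ are joined by internally disjoint induced paths $P$ and $R$, and that $P$ has at least $n+2$ interior vertices. Then $\mu(G^+)\ge n$. In particular, $\mu(C_{n+5}^+)\ge n$.
\end{proposition}

\begin{proof}
Put $L=n+1$ and choose consecutive interior vertices $v_1,\dots,v_L$ of $P$. Orientations of the edges of $P$ meeting them are words $(x_0,\dots,x_L)$. A \emph{defect} of a word is a flip at position $1$ or $L$, or the absence of a flip at one of the positions $2,\dots,L-1$. Exactly two words have their only defect at $i$. Let $x^i$ be the one whose entry $i$ is $1$, and put
\[
W=\{x^1,x^2,\dots,x^{L-1}\},\qquad W'=\{\bar x^2,\dots,\bar x^{L-1},x^L\}.
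\]
These are disjoint sets of $n$ words. The $i$th word of $W'$ is obtained from the $i$th word of $W$ by changing entry $i$ from $1$ to $0$. So $f'_i=f_i-1$ for $0<i<L$, while $f'_0=f_0$ and $f'_L=f_L$. At each of the positions $2,\dots,L-1$, both sets have $n-1$ flips, and hence the same numbers of ascents and descents. Neither has a descent at $1$ or $L$.

All these words have the parity of $L-1$. Extend them to the cycle $Z=P\cup R$ by making every other vertex a source or sink of $Z$. If parity requires it, exempt one fixed further interior vertex of $P$. Orient the chords of $Z$ from $P$ to $R$, the edges leaving $Z$ outward, and the remaining edges of $G$ in a fixed acyclic way. The common ends of $P$ and $R$ meet no chord and lie on no directed cycle, so these orientations are acyclic.

Mark every vertex of $G$ other than the $v_i$. For $1<i<L$, mark $v_i$ when the word flips at $i$. Unmarked vertices have at most one parent, and the parent sets of the vertices of $G$ other than the $v_i$ depend only on $x_0$. So $W$ and $W'$ give collections in one fiber.

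Consider any collection in this fiber. The marks fix $f_0$ and $f_L$. They also force every word to have the parity of $L-1$, and therefore an odd number of defects. The numbers $h_i$ are imset coordinates, so the total number of ascents is fixed. The marks at $v_2,\dots,v_{L-1}$ fix the positions of all ascents but one. If that one is at a position $2,\dots,L-1$, then the $n$ words have only $n-2$ defects in total, which is impossible.

So the last ascent is at $1$ or $L$, and the tables are those of $W$ or $W'$. Every word then has exactly one defect, and the tables determine the words. Hence the words form $W$ or $W'$, and connecting the fiber requires a move that replaces all $n$ members.
\end{proof}

An \emph{$n$-theta} is a union of $n$ internally disjoint paths of length at least two between two vertices $u$ and $v$, possibly together with the edge $uv$. The second construction embeds the quasi-independence relation of a $2n$-cycle.

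\begin{proposition}\label{prop:theta}
Let $n\ge3$. If $G$ contains $K_{n+2}$ or an $n$-theta as an induced subgraph, then $\mu(G^+)\ge n$. Moreover, $K_{2,n+4}$ has a subgraph with $\mu\ge n$.
\end{proposition}

\begin{proof}
Call the induced subgraph $\Gamma$. Orient the edges leaving $\Gamma$ outward, and those outside it in a fixed acyclic way. For $A\subseteq A'\subseteq\mathbb Z/n$ we define a DAG $D(A,A')$.

If $\Gamma$ is a clique on $u$, $v$ and vertices $w_i$, orient it by a linear order that lists the $w_i$ with $i\in A$, then $u$, then the $w_i$ with $i\in A'\setminus A$, then $v$, and then the rest. Mark $u$ and $v$.

If $\Gamma$ is a theta, let $w_i$ be the neighbor of $u$ on path $i$. Let $w_i\to u$ exactly when $i\in A$. Direct the rest of path $i$ toward $v$ if $i\in A'$, and away from $v$ otherwise. Let $u\to v$ if this edge is present, and mark all of $\Gamma$. There is no directed path from $v$ to $u$, so the orientation is acyclic.

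The two collections
\[
\{D(\{i\},\{i,i+1\})\}_{i},\qquad \{D(\{i+1\},\{i,i+1\})\}_{i}
\]
lie in one fiber. For a theta, they have the same multiset of parent sets at every vertex. For a clique, this holds at every vertex except the $w_i$. These contribute only to coordinates indexed by subsets of $\Gamma$, which are always $1$.

In any collection in this fiber, the parent sets of $u$ and $v$ define sets $A$ and $A'$ for each member. Each singleton occurs once as $A$, and each pair $\{i,i+1\}$ occurs once as $A'$. We have $A\subseteq A'$ in every member, by acyclicity for a clique and by the marks for a theta. So the pairs $(A,A')$ form one of the two disjoint perfect matchings of a $2n$-cycle, and some move must replace all $n$ members.

For the last statement, take $K_{2,n}$ with two leaves at each of $u$ and $v$, and mark only these two vertices. In every collection in the fiber, $n-2$ members have $u\to w_i\leftarrow v$, and $n-2$ members have $i\notin A'$. This again forces $A\subseteq A'$.
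\end{proof}

The third construction is a Lawrence lifting in the sense of \cite[Chapter 7]{St}.

\begin{proposition}\label{prop:fan}
For $n\ge2$, the fan $F_{2n+3}$ has a subgraph with $\mu\ge2n$.
\end{proposition}

\begin{proof}
Take a path $a_0w_1a_1\cdots w_na_n$ and a vertex $v$ adjacent to all the $w_i$ and to two leaves. For $X\subseteq\{1,\dots,n\}$ and $y\in\{0,1\}$, define $D(X,y)$ as follows. Mark $v$, and let $w_i\to v$ exactly when $i\in X$. Direct all path edges toward the $w_i$ if $y=1$, and toward the $a_i$ if $y=0$. Every cycle contains some $a_i$, so this is a DAG.

Let $\cd$ consist of the $n$ DAGs $D(\{i\},1)$, the DAG $D(\{1,\dots,n\},0)$, and $n-1$ copies of $D(\emptyset,0)$. Obtain $\cd'$ by changing $y$ in every member. Each parent set of size at least two occurs equally often at each vertex in $\cd$ and $\cd'$, so they lie in one fiber.

In any collection in this fiber, each interior vertex of the path has both of its path neighbors as parents in exactly $n$ of the $2n$ members. This cannot happen at two adjacent vertices of one member. So it happens at every $w_i$ in $n$ members, which we label $y=1$, and at no $w_i$ in the others.

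The mark at $v$ fixes the multiset of sets $X$. The coordinate $\{v,a_{i-1},w_i,a_i\}$ shows that each $i$ lies in $X$ for exactly one member with $y=1$. Hence the pairs $(X,y)$ are those of $\cd$ or those of $\cd'$, and these two multisets are disjoint.
\end{proof}

\subsection{Proofs of the Main Theorems}
We use the following theorem of Allred, Ding and Oporowski, omitting their further conditions on the edges between the two paths.

\begin{theorem}[{\cite[Theorem 1.4]{ADO}}]\label{thm:ado}
For every $r\geq3$, every sufficiently large $2$-connected graph contains one of the following: a clique $K_r$; an induced $r$-theta; or two disjoint induced paths, with at least $r$ vertices in total, whose first vertices are adjacent and whose last vertices are adjacent.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:leaf}]
Theorem~\ref{thm:gb} gives $(3)\Rightarrow(2)$, and $(2)\Rightarrow(1)$ is immediate. Suppose that $G\in\cc$ has a large block. Then $G^+\in\cc$, and we apply Theorem~\ref{thm:ado}. In the first two cases, $\mu(G^+)$ is large by Proposition~\ref{prop:theta}. In the third case, let $P$ be the longer path, and let $R$ be a shortest path between its ends whose interior lies on the other path. Proposition~\ref{prop:path} shows that $\mu(G^+)$ is large.
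\end{proof}

\begin{lemma}\label{lem:minor}
Let $n\geq3$. If $G$ has none of $K_{2,n}$, $F_n$ and $C_n^+$ as a minor, then the cycle rank and the number of heavy vertices of each $2$-connected block $B$ are bounded in terms of $n$.
\end{lemma}

\begin{proof}
Divide $V(B)$ into two connected sets. We claim that fewer than $w=n^4$ edges join them. Otherwise one side contains at least $n^2$ of their ends. Take a minimal tree in that side containing these ends, and contract the other side to a vertex. If the tree has at least $n$ leaves, we obtain a $K_{2,n}$ minor. If not, it is a union of fewer than $n$ paths. One of these contains $n$ of the ends, and we obtain an $F_n$ minor.

Fix an edge $st$ of $B$. By \cite{LEC}, the graph $B$ has an acyclic orientation whose only source is $s$ and whose only sink is $t$. Partially order the edges by their occurrence along directed paths. Given an antichain, let $X$ be the set of vertices from which the tail of one of its edges can be reached. Both $X$ and its complement are connected, and every edge of the antichain joins them. By Dilworth's theorem, the edges of $B$ are therefore covered by at most $w$ directed paths from $s$ to $t$. Each of these, other than the edge $st$ itself, forms a cycle with $st$.

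The branch at a heavy vertex can be reduced to two leaves by contractions and deletions. So each of these cycles contains fewer than $n$ heavy vertices. This bounds the number of heavy vertices of $B$.

All degrees in $B$ are at most $2w$. If the cycle rank is large, then many vertices have at least two outgoing or at least two incoming edges. After reversing the orientation if necessary, two of our paths leave $2n$ common vertices along different edges. From each such vertex to their next common vertex, they form two internally disjoint segments. At least one of the two has an interior vertex. Route a path from $s$ to $t$ along the other segment in each case, and close it with $st$. On this cycle, $2n$ vertices have distinct neighbors off the cycle. Contracting them together in consecutive pairs gives a $C_n^+$ minor, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
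Each of the families $K_{2,n}$, $F_n$ and $C_n^+$ is a chain in the minor order. If (2) fails, then $\cc$ contains one of them entirely, and $\mu$ is unbounded by Proposition~\ref{prop:theta}, \ref{prop:fan} or \ref{prop:path}. So $(1)\Rightarrow(2)$. Lemma~\ref{lem:minor} gives $(2)\Rightarrow(3)$. Theorems~\ref{thm:glue} and~\ref{thm:block} give $(3)\Rightarrow(1)$, with no assumption on $\cc$.
\end{proof}

\subsection{Future Directions}
The moves of Section~\ref{sec:threads} connect the fibers, but we have not shown that they decrease a term order. This is why Theorem~\ref{thm:minor}, unlike Theorem~\ref{thm:leaf}, concerns generators only.

\begin{question}
Is $\gamma$ bounded on every minor-closed class on which $\mu$ is bounded?
\end{question}

Some closure assumption is needed in both theorems. For instance, $I_G=0$ for every complete graph $G$, although $\mu(K_{n+2}^+)\ge n$.

\begin{question}
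On which classes closed under taking induced subgraphs is $\mu$ bounded?
\end{question}

\end{document}
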